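# On minimax rates in nonlinear error-in-variables models with ordered design and non-smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimax rates are determined, up to logarithmic factors, in regression, error-in-variables and semiparametric models whose nuisance parameters are ordered or of bounded variation. The errors have median zero and an unknown bounded density, with no smoothness and no moments. If the normalized spacings of the design have a bounded $p$-th moment, $1\le p\le2$, the rate for the parameter of interest is $n^{-p/(p+2)}$, although all these sets of designs have entropy of the same order.

**Key words:** Nonlinear functional relation, ordered design, median regression, error distribution, minimax rate, entropy.

**AMS subject classification:** 62F12, 62G20, 62C20.

## 1 Introduction

$L_1$-methods ask little of the errors: a zero median and some mass on both sides of it. Under such conditions Oberhofer (1982) proved consistency in nonlinear regression, and van de Geer (1990) obtained nonparametric rates.

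In the nonlinear functional relation, least squares is inconsistent for an unrestricted design (Kukush and Zwanzig, 1996). Zwanzig (1997) proposed to use the information that the unknown design points are ordered. Her entropy argument gives the rate $(\ln n/n)^{1/3}$ for the $L_1$-norm estimator of the regression parameter. This is the rate of the nuisance parameter. It leaves open whether the finite dimensional parameter can be estimated faster, and whether entropy is the right measure of the information on the design.

Faster rates are known in related models when the error density is smooth, see He and Shi (1996), Lee (2003), Brown, Cai and Zhou (2008) and Galvao, Gu and Volgushev (2020). The same holds for the estimation of the error distribution, see Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2007). These results expand the error distribution function, so that the error of a pilot estimator enters only in a higher order. For the regression function itself the rate is governed by entropy, see Zhao and Yang (2023).

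This paper answers both questions for errors without any smoothness. For families of curves with an intercept or a location parameter, the minimax rates are as follows, up to logarithms.

| Information on the ordered design | Rate |
|---|---|
| none | $n^{-1/3}$ |
| normalized spacings with bounded $p$-th moment, $1\le p\le 2$ | $n^{-p/(p+2)}$ |
| Hölder continuity of order $s\le 1$ | $n^{-\max\{1/3,\;2s/(1+3s)\}}$ |

Thus no estimator improves Zwanzig's exponent for a merely ordered design, whereas a second moment of the spacings gives a nearly parametric rate. The entropy has the same order in all cases. We know of no published upper bound with exponent above $1/3$, or lower bound with exponent below $1/2$, for these problems.

The proof rests on the following alternative. At each scale, either the error law has no relevant structure, or its structure can be used as a ruler to follow the design. A nearly periodic ruler can slip by whole periods unnoticed. The slower it is to reveal a past slip, however, the faster the design has to move to cause one. This trade-off determines the exponents.

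Two ideas are borrowed from signal processing: focusing by maximal sharpness (Muller and Buffington, 1974), and the distinct roles of phase and envelope in delay estimation (Weiss and Weinstein, 1983).

The models are introduced in Section 2. Section 3 constructs the least favourable laws and Section 4 the components of the estimator. The theorems are given in Section 5.

## 2 The general setting

Put $\lambda=\ln n$. Constants $c,C$ and terms $o(\cdot)$, $O(\cdot)$ are uniform over the parameter sets, and $n$ is large. Fix $M,L\ge1$, $0<\kappa\le 1/6$ and $0<t_0\le1$. Every error distribution function $F$ is unknown and satisfies

**E** $F$ has a density bounded by $M$, and $F(t)\ge\frac12+\kappa t$, $F(-t)\le\frac12-\kappa t$ for $0\le t\le t_0$.

For $1\le p\le2$ and $0\le s\le1$ let $\mathcal F=\mathcal F(p,s,L)$ consist of all $f\in[-L,L]^n$ with
$$\frac1n\sum_{i<n}|n(f_{i+1}-f_i)|^p\le L^p,\qquad |f_i-f_j|\le L\Big|\frac{i-j}n\Big|^s\quad(i\ne j). \tag{1}$$
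Such sequences have total variation at most $L$. The set of ordered designs is
$$\mathcal X=\{\xi\in\mathcal F:\ 0\le\xi_1\le\dots\le\xi_n\le1\}.$$
For $p=1$, $s=0$ this is the set (8) of Zwanzig (1997). Every $\mathcal X$ lies between the increasing 1-Lipschitz sequences and all increasing sequences in $[0,1]$. Its $\delta$-entropy in the empirical $L_2$-norm is therefore of order $1/\delta$ for small $\delta\ge 1/n$ (Birman and Solomjak, 1967).

Define
$$\gamma=\frac p{p+2}\quad\text{if } s\le\frac p{p+2},\qquad \gamma=\frac{2s}{2-p+s(p+2)}\quad\text{otherwise}. \tag{2}$$
Then $\frac13\le\gamma\le\frac12$. For a given parameter we consider two statements, where the suprema run over the model.

**(U)** Some estimator satisfies $\sup P(\text{error}>C\lambda^{21}n^{-\gamma})\le Cn^{-2}$.

**(L)** Every sequence of estimators satisfies $\liminf_n\sup P(\text{error}\ge c\lambda^{-2}n^{-\gamma})\ge\frac12$.

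### 2.1 The nonparametric regression model

We observe
$$y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{3}$$
with $f\in\mathcal F$ and i.i.d. errors. The parameters of interest are $F$ and the weighted means of $f$.

### 2.2 The nonlinear error-in-variables model

We observe
$$y_i=g(\xi_i,\beta)+\varepsilon_{1i},\qquad x_i=\xi_i+\varepsilon_{2i}, \tag{4}$$
with two independent i.i.d. error sequences, whose laws may differ. The parameter $\beta$ lies in a compact convex set $\mathcal B$ with nonempty interior in a Euclidean space. The known function $g$ is twice continuously differentiable on $[0,1]\times\mathcal B$. The unknown design $\xi\in\mathcal X$ satisfies, for a fixed $\alpha>0$,

**Con** $\ n^{-1}\sum_i(g(\xi_i,\beta)-g(\xi_i,\beta'))^2\ge\alpha^2\|\beta-\beta'\|^2$ for all $\beta,\beta'\in\mathcal B$.

For the lower bound the family has to contain translates of one of its curves.

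**T** There are $\beta^0\in\mathcal B$ and $[a_0,a_1]\subset(0,1)$ such that $g_0=g(\cdot,\beta^0)$ has no critical point in $[a_0,a_1]$, and the design $\xi^0_i=a_0+(a_1-a_0)i/n$ satisfies **Con** with $2\alpha$. Further, there are $\beta(t)\in\mathcal B$ such that one of the identities
$$g(\xi,\beta(t))=g_0(\xi)+t,\qquad g(\xi+t,\beta(t))=g_0(\xi)$$
holds for all small $|t|$ and all $\xi$ near $[a_0,a_1]$.

### 2.3 The nonlinear semiparametric model

With $g$ and $\mathcal B$ as above, and **Con** for the design $i/n$, we observe
$$y_i=g(i/n,\beta)+f_i+\varepsilon_i. \tag{5}$$
The errors are i.i.d., and $f\in\mathcal F$ satisfies

**ID** $\ \sum_i g(i/n,\beta')f_i=0$ for all $\beta'\in\mathcal B$.

## 3 Indistinguishable error laws

In this section $\gamma<\frac12$ and $\delta=n^{-\gamma}$. Let $k=1$ in the first case of (2), and $k=\lceil n\delta^{1/s}\rceil$ in the second. From (2) one checks
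$$(k/n)^s\ge\delta,\qquad k\delta\le2,\qquad k^{2-p}n^p\delta^{p+2}\le2. \tag{6}$$
With a large constant $C_0$ and then a small constant $c_0$ put
$$m=\Big\lceil \frac{C_0\lambda}{k\delta^2}\Big\rceil,\qquad \sigma^2=\frac1{mk},\qquad J=4\sigma\sqrt\lambda,\qquad h=\frac{c_0\delta}{\lambda^2}.$$
Then $k\le m=o(n)$, $J\le4\delta/\sqrt{C_0}$ and $hk\to0$. With the standard normal density $\varphi$ define the densities
$$q_\pm(u)=\Big(1-\frac1{4k}\Big)\varphi(u)+\frac14\varphi(ku)\Big(1\pm\sin\frac{\pi u}h\Big). \tag{7}$$

**Lemma 1** *The median of $q_\pm$ is $\pm\mu$, where $ch\le\mu\le Ch$. If $U$ has density $q_\pm$, the distribution function $F_\pm$ of $U\mp\mu$ satisfies* **E**. *Moreover $\|F_+-F_-\|_\infty\ge ch$.*

**Proof:** We have $q_-(u)=q_+(-u)$ and $\frac34\varphi\le q_\pm\le0.6$. Integration by parts gives
$$\int_{-\infty}^0q_+=\frac12-\frac h{4\pi}\big(\varphi(0)+O(hk)\big).$$
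This proves the first two assertions, since $\frac34\varphi(1)>\frac16$. Let $\Phi$ be the normal distribution function. By two integrations by parts, the oscillating term of (7) contributes $O(h^2k)$ to $E\Phi(U\mp\mu)$. The symmetric part makes the two expectations differ by at least $c\mu$. Their difference is at most $\|F_+-F_-\|_\infty$. □

Divide the indices into consecutive blocks of length $m$, the last possibly shorter. Let $Z_j$ be independent $N(0,\sigma^2)$. Put $t_i=jJ+Z_j$ on block $j$, except on the last $k-1$ indices before the next block. These form a *ramp*, on which $t$ moves linearly to the next level. Thus
$$t_i=t_i^0+v_i^TZ,$$
where $t^0$ is deterministic and $v_i$ is a probability vector with one or two adjacent nonzero entries.

The event $\mathcal A=\{\max|Z_j|\le J/2\}$ has probability tending to one. On $\mathcal A$ the sequence $t$ is increasing, and
$$\frac1n\sum|n(t_{i+1}-t_i)|^p\le\frac{(2Jn)^p}{mk^{p-1}},\qquad |t_{i+d}-t_i|\le2J\min\Big(\frac dk,\ 2+\frac dm\Big).$$
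By (6) the first bound is $o(1)$. Hence $Jn/m=o(1)$, because $k\le m$. Using (6) again, we see that $t\in\mathcal F(p,s,L_0)$ on $\mathcal A$, where $L_0$ is as small as we wish if $C_0$ is large.

**Lemma 2** *Let $b_i$ be given functions whose first two derivatives are bounded by $C$ on $[-L_0,L_0]$. Draw $Z$ conditionally on $\mathcal A$, and observe*
$$V_i=t_i+U_i,\qquad V_i'=b_i(t_i)+N_i,$$
*with independent $U_i\sim q_\pm$ and $N_i\sim N(0,1)$. The total variation distance between the two laws of $(V,V')$ tends to zero.*

**Proof:** Replace $b_i$ by its linearization at $t_i^0$. This costs $O(\sqrt nJ^2)=o(1)$ in total variation. Then drop the conditioning on $\mathcal A$, at a cost $o(1)$.

Call $i$ *marked* if $U_i$ comes from the second component of (7). This has probability $1/(4k)$ under both signs, and we reveal the marks. Join two adjacent blocks if their ramp contains a mark, and call the resulting groups *clusters*. Ramps contain marks independently, with probability at most $\frac14$. So with probability tending to one every cluster has at most $2\lambda$ blocks, and every block has at most $C\lambda m/k$ marks. Fix such marks.

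Without the sine factors the model is linear and Gaussian. The density of the observations is the density in that Gaussian model, multiplied by
$$E^*\prod_{i\text{ marked}}\Big(1\pm\sin\frac{\pi(V_i-t_i^0-v_i^TZ)}h\Big), \tag{8}$$
where $E^*$ refers to the Gaussian posterior of $Z$. The row sums of the posterior precision matrix are at most
$$\sigma^{-2}+Cm+k^2\cdot C\lambda m/k\le C\lambda mk.$$
The posterior covariance therefore dominates $w\sum_K1_K1_K^T$, where $K$ runs over the clusters and $w=c/(\lambda^2mk)\ge c\delta^2/\lambda^3$. Hence we can write $Z=Z'+\sum_K\zeta_K1_K$, with $Z'$ and the $\zeta_K\sim N(0,w)$ independent.

For marked $i$, $v_i^T1_K$ equals one for one cluster and zero for the others. Given $Z'$, the product in (8) thus splits into nonnegative $2h$-periodic functions of the single $\zeta_K$. Changing the sign amounts to shifting each $\zeta_K$ by $h$. For small $c_0$ we have $h^2\le w/\lambda$, so the density of $\zeta_K$ modulo $2h$ is
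$$\frac1{2h}\Big(1+2\sum_{l\ge1}e^{-\pi^2l^2w/(2h^2)}\cos\frac{\pi lx}h\Big)=\frac{1+O(n^{-4})}{2h}.$$
The two expressions (8) therefore agree up to a factor $1+O(n^{-3})$. □

## 4 The estimator

We work in model (3). Identify $f$ with its linear interpolant at the points $j/n$, taken constant on $[0,1/n]$. Let $\psi$ be the characteristic function of the errors, and put
$$\eta=\lambda^{20}n^{-\gamma},\qquad \Lambda_r=[1/r,4/r],\qquad a_r=\min\Big(1,\int_{\Lambda_r}|\psi|\Big).$$
The part of $F$ at scale $r$ will turn out to have size at most $Cra_r$. We fix $r\in[\eta,1]$ and assume in Lemmas 4 to 8 that
$$ra_r\ge\eta. \tag{9}$$

Split the indices into $Q=2\lceil\lambda\rceil+5$ subsamples by their residue modulo $Q$. Each step uses a fresh subsample and is analysed conditionally on the earlier ones. The last subsample is reserved for Section 5. The symbol $\operatorname{av}$ denotes an average over the current subsample, and $\operatorname{av}_W$ restricts it to $j/n\in W$. Every interval used below, of length $\ell$ say, contains $(1+o(1))n\ell/Q$ points of each subsample.

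"With high probability" (w.h.p.) means with probability $1-O(n^{-3})$. All choices can be made measurably, by rounding the shifts in the statistics to multiples of $n^{-2}$. We write $\|\cdot\|_\Omega$ for the norm of $L_2(\Omega)$.

**Lemma 3** *Let $\Omega\subset\Lambda_r$ have measure $B$, let $b_j$ be fixed numbers, and average over $m$ indices.*

*(a) With probability at least $1-e^{-x}$, the function $\operatorname{av}e^{\mathrm i\omega(y_j-b_j)}$ differs from its expectation in $\|\cdot\|_\Omega$ by at most*
$$C\big(\sqrt{B/m}+\sqrt{\min(1,B)\,x/m}+x\sqrt B/m\big).$$

*(b) Let $m\ge\lambda B$ and*
$$T(y)=\operatorname{Re}\int_\Omega\tau(\omega)e^{\mathrm i\omega y}d\omega. \tag{10}$$
*With probability at least $1-n^{-5}$, $\operatorname{av}T(y_j-b_j-t)$ differs from its expectation by at most $C\|\tau\|_\Omega\sqrt{\lambda/m}$ for all $|t|\le n$.*

**Proof:** By Plancherel's formula and **E**, $ET^2(\varepsilon+u)\le2\pi M\|\tau\|_\Omega^2$. Also $|T|\le\sqrt B\|\tau\|_\Omega$ and $|T'|\le4\sqrt B\|\tau\|_\Omega/r$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives (b).

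For (a) we use Talagrand's inequality in the version of Klein and Rio (2005). Let $X_j$ be independent centred elements of a separable Hilbert space with $\|X_j\|\le b$, and let $v=\sup_{\|\tau\|\le1}\sum E(\tau,X_j)^2$. Then
$$\Big\|\sum X_j\Big\|\le2E\Big\|\sum X_j\Big\|+C(\sqrt{vx}+bx)$$
with probability at least $1-e^{-x}$. Here the expectation is at most $\sqrt{B/m}$, $b=2\sqrt B/m$, and $v\le C\min(1,B)/m$. □

### 4.1 The template

We first learn $\psi$, up to a translation, on a large set of frequencies. Let $\mathcal N$ be the set of step functions on $\lceil\lambda^{11}/r\rceil$ equal intervals with values in $\lambda^{-11}r\mathbb Z\cap[-L,L]$. For $b\in\mathcal N$ put
$$\hat\psi_b(\omega)=\operatorname{av}e^{\mathrm i\omega(y_j-b_j)}.$$
For a power of two $A\in[1/n,1]$ let $\Omega(b,A)$ be the set $\{\omega\in\Lambda_r:A\le|\hat\psi_b|<2A\}$, cut off on the right, if necessary, so that its measure is at most $1/A$. Among the pairs for which $\Omega=\Omega(b,A)$ satisfies
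$$\|\hat\psi_b\|_\Omega\ge(1-\lambda^{-10})\max_{b'\in\mathcal N}\|\hat\psi_{b'}\|_\Omega, \tag{11}$$
choose one maximizing $A|\Omega|$. For this pair write
$$\psi_0=\hat\psi_b,\qquad B=|\Omega|\le3/r,\qquad a=AB\le1,\qquad S=A^2B\le 1.$$

**Lemma 4** *W.h.p. $a\ge a_r/\lambda^2$, and for some $|c_*|\le2L$,*
$$\|\psi_0-e^{\mathrm i\omega c_*}\psi\|_\Omega\le C\lambda^{-5}\sqrt S. \tag{12}$$

**Proof:** We have $E\hat\psi_b=\nu_b\psi$ with $\nu_b(\omega)=\operatorname{av}e^{\mathrm i\omega(f_j-b_j)}$. Since $\ln|\mathcal N|\le C\lambda^{12}/r$, Lemma 3(a) gives w.h.p.
$$\max_b\|\hat\psi_b-\nu_b\psi\|_{\Lambda_r}\le\epsilon:=C\lambda^{13/2}(nr)^{-1/2}.$$
For any pair with $A|\Omega|\ge a_r/\lambda^2$, (9) implies
$$\|\hat\psi_b\|_\Omega\ge A|\Omega|\sqrt{r/3}\ge\lambda^{18}(3nr)^{-1/2}\ge\lambda^{11}\epsilon. \tag{13}$$

As $f$ has bounded variation, some $b^*\in\mathcal N$ has $\operatorname{av}|f_j-b^*_j|\le C\lambda^{-11}r$. Then $|\nu_{b^*}-1|\le C\lambda^{-11}$ on $\Lambda_r$, and $\int_{\Lambda_r}|\hat\psi_{b^*}|\ge(1-o(1))a_r$. Values below $2/n$ contribute $o(a_r)$ to this integral, and there are $O(\lambda)$ levels. So some $A$ has $A|\Omega(b^*,A)|\ge a_r/\lambda^2$. This pair satisfies (11), because by (13)
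$$\|\hat\psi_{b'}\|_\Omega\le\|\psi\|_\Omega+\epsilon\le(1+C\lambda^{-11})\|\hat\psi_{b^*}\|_\Omega\qquad\text{for all }b'.$$
Hence $a\ge a_r/\lambda^2$.

For the chosen pair, (11) with $b'=b^*$ and (13) give $\|\nu_b\psi\|_\Omega\ge(1-C\lambda^{-10})\|\psi\|_\Omega$. Therefore
$$\operatorname{av}\|e^{\mathrm i\omega(f_j-b_j)}\psi-\nu_b\psi\|_\Omega^2=\|\psi\|_\Omega^2-\|\nu_b\psi\|_\Omega^2\le C\lambda^{-10}S.$$
One of the numbers $f_j-b_j$ can be taken as $c_*$. □

In the analysis up to Lemma 8 we replace $(f,\varepsilon)$ by $(f-c_*,\varepsilon+c_*)$. This does not affect the conclusion of that lemma, and only the density bound in **E** is used. Thus (12) holds with $c_*=0$, and $|f|\le3L$.

### 4.2 The tracking

Define the known functions
$$\langle u\rangle=B^{-1/2}\|e^{\mathrm i\omega u}-1\|_\Omega,\qquad K(u)=\frac1B\int_\Omega\cos\omega u\,d\omega=1-\tfrac12\langle u\rangle^2.$$
The first is even and subadditive, and the second is $(4/r)$-Lipschitz. Since $\Omega\subset\Lambda_r$,
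$$0.45\,|u|/r\le\langle u\rangle\le4|u|/r\qquad\text{for }|u|\le r. \tag{14}$$
For larger $u$ the value $\langle u\rangle$ may be small again. These near-periods are the possible slips.

Let $T_0$ be given by (10) with $\tau=1/(B\psi_0)$. Then $\|\tau\|_\Omega\le S^{-1/2}$, and (12) gives
$$ET_0(\varepsilon+u)=K(u)+O(\lambda^{-5})\qquad\text{for all }u. \tag{15}$$

Put
$$\theta=\frac\eta{\lambda^2ar}\le\frac\eta{ra_r}\le1.$$
Let $\ell_1$ be the smallest power of two not below $\lambda^{12}/(nS\theta)$. From $S\ge a^2r/3$ we get $\ell_1\le r\theta$. Let $\ell_2$ be the smallest power of two not below $\min\{1,9\ell_1/(rB)^2\}$. The closed dyadic intervals of length $\ell_1$ are called *cells*, and those of length $\ell_2\ge\ell_1$ *windows*. Since $BS=a^2\le1$, Lemma 3(b) applies to every cell and window.

Call a cell $w$ *calm* for a function $b$ if $\operatorname{osc}_wb\le\rho:=\lambda^{-5}r$, and let $z_w$ be its left end point. Consider the absolutely continuous functions with $|b|\le3L$, $\|b'\|_p\le L$ and $s$-Hölder constant at most $3L$. Choose $\hat f$ among them such that
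$$\operatorname{av}_wT_0(y_j-\hat f(z_w))\ge1-\lambda^{-4}\quad\text{on every cell that is calm for }\hat f. \tag{16}$$
Put $e=f-\hat f$ and $o_W=\operatorname{osc}_We$. A cell is *restless* unless it is calm for both $f$ and $\hat f$. A window is *clean* if it contains no restless cell. The procedure does not know which windows are clean.

**Lemma 5** *W.h.p. $\hat f$ exists. On every clean window, $\langle e\rangle\le2\lambda^{-2}$ and $o_W\le9r\lambda^{-2}$. Moreover*
$$\sum_{W\text{ not clean}}\ell_2(r+o_W)\le\lambda^{-2}\theta r. \tag{17}$$

**Proof:** By Lemma 3(b) the random error in (16) is $O(\lambda^{-5})$, uniformly in $\hat f(z_w)$. By (15), $f$ itself satisfies (16). Likewise $K(e)\ge1-2\lambda^{-4}$, that is $\langle e\rangle\le2\lambda^{-2}$, on each cell that is not restless. On a run of such cells $\langle e(z)-e(z')\rangle\le4\lambda^{-2}$. Since $e$ is continuous, (14) bounds its oscillation on the run by $9r\lambda^{-2}$.

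For a restless cell let $x_w>\rho$ be the larger of the oscillations of $f$ and $\hat f$. By Hölder's inequality, $\sum x_w^p\le2L^p\ell_1^{p-1}$. A window with $N\ge1$ restless cells contains at most $2N$ runs of other cells, so
$$r+o_W\le\sum_{w\subset W\text{ restless}}(2r+2x_w)\le4r\sum_{w\subset W\text{ restless}}(x_w/\rho)^p.$$
The left side of (17) is thus at most $Cr\Pi$, where $\Pi=\ell_2\ell_1^{p-1}\rho^{-p}$.

Recall that $ar=\lambda^{18}n^{-\gamma}/\theta$. In the first case of (2) we use $S^pB^2=a^{p+2}A^{p-2}\ge a^{p+2}$ and obtain
$$\Pi\le C\lambda^{17p}(n\theta)^{-p}(ar)^{-p-2}=C\lambda^{-p-36}\theta^2.$$
In the second case there is no restless cell unless $3L\ell_1^s>\rho$. Under this inequality $\Pi\le C\ell_1\ell_2\rho^{2-2/\gamma}$. Now $\ell_1\ell_2\le C\lambda^{24}(n\theta a^2r)^{-2}$, $a\le1$ and $2/\gamma\ge4$. Hence
$$\Pi\le C\lambda^{14+10/\gamma}(n\theta)^{-2}(ar)^{-2/\gamma}\le C\lambda^{-38}\theta^2.\qquad\square$$

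### 4.3 The removal of slips

On different windows $e$ may be close to different near-periods. Differences between neighbouring frequencies give a score that separates them.

**Lemma 6** *Let $D\ge8r/\lambda$. Suppose residuals $\varepsilon_j+c+u_j$ are available for at least $n/(4Q)$ indices of a fresh subsample. Here $c$ and $u_j$ are unknown and determined by earlier subsamples, with $\operatorname{av}|u_j|\le CD$ and $\operatorname{av}\langle u_j\rangle=o(1)$. Then one can compute a function $T$ of the form (10) such that w.h.p. $\|\tau\|_\Omega\le C\lambda D/(rB\sqrt S)$, and $R(u)=ET(\varepsilon+c+u)$ satisfies*
$$|R(u)-R(0)-u|\le CD\langle u\rangle+o(D)\qquad\text{for }|u|\le4D. \tag{18}$$

**Proof:** Let $\psi_1$ be the empirical characteristic function of the residuals. Put $\psi_c=e^{\mathrm i\omega c}\psi$ and $\nu=\operatorname{av}e^{\mathrm i\omega u_j}$. By Lemma 3(a),
$$\psi_1=\nu\psi_c+N,\qquad\|N\|_\Omega\le C\lambda\sqrt{B/n}.$$
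The function $\nu$ is $CD$-Lipschitz, and $\|1-\nu\|_\Omega=o(\sqrt B)$. Using (12) and $A\ge ar/3$,
$$\|\psi_1-\psi_c\|_\Omega\le2\|\psi-\psi_0\|_\Omega+2A\|1-\nu\|_\Omega+\|N\|_\Omega=o(\sqrt S).$$
Thus $\Omega_1=\{\omega\in\Omega:|\psi_1|\ge A/2\}$ has measure at least $B/2$.

Let $\omega(x)$, $0\le x\le|\Omega_1|$, be the increasing measure preserving parametrization of $\Omega_1$. Put $\Delta=Br/(\lambda D)\le B/8$. Write $\omega=\omega(x)$ and $\omega'=\omega(x+\Delta)$, and let $\mathbb M$ be the average over $0\le x\le|\Omega_1|-\Delta$. Under $\mathbb M$, both $\omega$ and $\omega'$ have densities at most $4/B$. Moreover, by telescoping,
$$\omega'-\omega\ge\Delta,\qquad \mathbb M(\omega'-\omega)\le\frac4B\cdot\frac{3\Delta}r=\frac{12}{\lambda D}. \tag{19}$$
Define
$$T(y)=\operatorname{Re}\mathbb M\,\frac{e^{\mathrm i\omega'y}/\psi_1(\omega')-e^{\mathrm i\omega y}/\psi_1(\omega)}{\mathrm i(\omega'-\omega)}.$$
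This has the form (10) with $|\tau|\le16/(AB\Delta)$, which gives the bound on $\|\tau\|_\Omega$.

Put $q=\psi_c/\psi_1$ and $\zeta=N/\psi_1$. A prime denotes evaluation at $\omega'$. We have
$$\mathbb M|q-1|^2=o(1),\qquad(\mathbb M|\zeta|^2)^{1/2}\le C\lambda/(A\sqrt n),$$
and the same for $q',\zeta'$. With $\phi=(e^{\mathrm i\omega'u}-e^{\mathrm i\omega u})/(\mathrm i(\omega'-\omega))$,
$$R(u)-R(0)=\operatorname{Re}\mathbb M\Big[q'\phi+(e^{\mathrm i\omega u}-1)\frac{q'-q}{\mathrm i(\omega'-\omega)}\Big].$$
For the first term,
$$|q'\phi-u|\le|u|\big(|q'-1|+|e^{\mathrm i\omega u}-1|+|u|(\omega'-\omega)\big).$$
By (19) its mean is at most $CD\langle u\rangle+o(D)$.

For the second term, the identity $\nu q+\zeta=1$ gives
$$q'-q=qq'(\nu-\nu')+q'\zeta-q\zeta'.$$
The part containing $\nu-\nu'$ contributes at most
$$CD\,\mathbb M|(e^{\mathrm i\omega u}-1)qq'|\le CD\big(\langle u\rangle+\mathbb M|qq'-1|\big)=CD\langle u\rangle+o(D).$$
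By the Cauchy–Schwarz inequality the rest contributes at most
$$\frac{C\lambda}{A\Delta\sqrt n}=\frac{C\lambda^2D}{ar\sqrt n}=o(D).\qquad\square$$

**Lemma 7** *One can compute a family $\mathcal G$ of windows and shifts $d_W$ such that w.h.p. $\mathcal G$ has total length at least $\frac12$, and for some number $c$ with $\langle c\rangle\le C/\lambda$,*
$$|e(z)-d_W-c|\le C(r/\lambda+o_W)\qquad\text{for }z\in W\in\mathcal G. \tag{20}$$

**Proof:** Let $e_W$ be the value of $e$ at the left end of $W$. If $\ell_2=1$, the only window is clean by (17), and we take $d_W=0$, $c=e_W$.

Otherwise we proceed in rounds with $D=8L,4L,2L,\dots$, as long as $D\ge8r/\lambda$. There are at most $\lambda$ rounds. Call $W$ *narrow* if $o_W\le D/20$. Clean windows are always narrow. Write $x_W=e_W-d_W-c$. We show that after $l$ rounds, with the current value of $D$:

1. $\mathcal G$ has total length at least $1-l\lambda^{-2}$;
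2. $\langle d_W\rangle\le4l\lambda^{-2}$ and $\langle c\rangle\le(4l+2)\lambda^{-2}$;
3. $|x_W|\le D$ for narrow $W\in\mathcal G$, and $|x_W|\le220\,o_W$ for the other $W\in\mathcal G$.

Initially $\mathcal G$ contains all windows and $d_W=c=0$.

*The procedure in round $l+1$.* By 1–3 and Lemma 5, the residuals $y_j-\hat f_j-d_W$ on $\mathcal G$ satisfy the assumptions of Lemma 6. Compute $T$ from them. On a further subsample, say that $W\in\mathcal G$ *accepts* the level $v$ with the shift $d$ if
$$|d-d_W|\le2D,\qquad\langle d\rangle\le4(l+1)\lambda^{-2},\qquad\operatorname{av}_WT_0(y_j-\hat f_j)\ge1-3\lambda^{-4}, \tag{21}$$
and
$$|\operatorname{av}_WT(y_j-\hat f_j-d)-v|\le D/20.$$
Choose a level accepted by as many windows as possible. Keep these windows, with accepting shifts $d'_W$.

*The value of the statistic.* By (15) and Lemma 3(b), the last condition in (21) holds for all clean windows. For any window it implies $\operatorname{av}_W\langle e_j\rangle=o(1)$. The random error of $\operatorname{av}_WT$ is at most $C\lambda\|\tau\|_\Omega(n\ell_2)^{-1/2}=o(D)$, uniformly in $d$. So for narrow $W$, (18) and (21) give
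$$\big|\operatorname{av}_WT(y_j-\hat f_j-d)-R(0)-(e_W-d-c)\big|\le o_W+o(D). \tag{22}$$

*Few windows are lost.* Fix a clean $W_0\in\mathcal G$. For each clean $W\in\mathcal G$, the shift $d=d_{W_0}+e_W-e_{W_0}$ satisfies (21). By (22) all these windows accept the level $R(0)+x_{W_0}$. The chosen level is accepted by at least as many. By (17) we lose a length of at most $\lambda^{-2}$, which proves 1.

*The error is halved.* Take a clean window $W_1$ that was kept, and put $c'=e_{W_1}-d'_{W_1}$. Then 2 holds, and $|c'-c|\le3D$. Apply (22) to $W_1$ and to any kept narrow $W$. This gives
$$|e_W-d'_W-c'|\le D/5+o(D)\le D/2.$$
For every kept window, $x_W$ changes by at most $5D$. At the first scale $D$ at which $W$ is not narrow we still have $|x_W|\le D$. From then on $|x_W|\le11D\le220\,o_W$. This proves 3.

At the end $D<8r/\lambda$, and (20) follows. □

### 4.4 The refinement and the common origin

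Let $T_1$ be given by (10) with $\tau=1/(\mathrm i\omega B\psi_0)$. On each cell $w\subset W\in\mathcal G$ let $\tilde f$ be a constant $t$ minimizing
$$|\operatorname{av}_wT_1(y_j-t)|\qquad\text{subject to}\qquad|t-\hat f(z_w)-d_W|\le r/20.$$
Let $I_r$ be the set of indices of the reserved subsample that lie in $\mathcal G$. Let $\mu_r$ be the mean of $f_j-\tilde f_j$ over $I_r$. Put $H(x)=\min(x^2,|x|)$, and note that $H(x+y)\le4H(x)+4H(y)$.

**Lemma 8** *W.h.p. $|I_r|\ge n/(4Q)$ and*
$$\operatorname{av}_{I_r}H\Big(\frac{f_j-\tilde f_j-\mu_r}r\Big)\le C\theta\le\frac{C\eta}{ra_r}. \tag{23}$$

**Proof:** Put $R_1(u)=ET_1(\varepsilon+c+u)$. By (15), $R_1'(u)=K(c+u)+o(1)$. Hence $|R_1'|\le2$ everywhere, and by (14) $R_1'\ge\frac12$ on $[-r/10,r/10]$. By (12), $|R_1(0)|\le r\langle c\rangle+o(r)=o(r)$. So $R_1$ has a zero $u_0=o(r)$.

By Lemma 3(b), the random error of $\operatorname{av}_wT_1(y_j-t)$ is at most $r\sqrt\theta$, uniformly in $t$. In a clean window the value $t=f(z_w)-c-u_0$ is allowed, by (20). Comparison with it shows that on $w$
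$$|f-\tilde f-c-u_0|\le C\big(\operatorname{osc}_wf+r\sqrt\theta\big).$$
In the other windows (20) gives the bound $C(\operatorname{osc}_wf+r+o_W)$.

We have $\sum_w\ell_1\operatorname{osc}_wf\le Lr\theta$. Together with (17) this proves (23) with $c+u_0$ in place of $\mu_r$. Finally $|x|\le\sqrt\theta+H(x)/\sqrt\theta$, so $|\mu_r-c-u_0|\le Cr\sqrt\theta$. □

The procedure is run without knowing whether (9) holds. If $\theta>1$, if a step cannot be carried out, or if $|I_r|<n/(4Q)$, we take $\tilde f=0$ and let $I_r$ be the whole reserved subsample.

The unknown offsets $\mu_r$ differ between scales. They are compared by a smooth two-sample estimator.

**Lemma 9** *For $l=0,1$ let $\nu_l$ be probability measures with means $m_l$, and let $G_l$ be distribution functions. Suppose that*
$$\int H(x-m_l)\,d\nu_l\le v,\qquad\|G_l-\nu_l*F\|_\infty\le v.$$
*If $v$ is below a small constant, the root $\hat t$ of $\iint\arctan(x-x'-t)\,dG_1(x)\,dG_0(x')=0$ satisfies $|\hat t-(m_1-m_0)|\le Cv$.*

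**Proof:** For independent errors, $\Gamma(t)=E\arctan(\varepsilon-\varepsilon'+t)$ is odd. It satisfies $|\Gamma(t)-\Gamma'(0)t|\le CH(t)$, and **E** bounds $\Gamma'(0)$ away from zero. At $t=m_1-m_0+x$ the double integral equals $-\Gamma'(0)x+O(v+x^2)$. It is strictly decreasing in $t$ and changes sign between $x=\pm Cv$. □

We also need a crude pilot $f^0$. Take the medians of one subsample on $\lceil\sqrt n\,\rceil$ equal intervals, truncated to the known range of $f$. By **E** and Hoeffding's inequality, w.h.p. $|f-f^0|\le\operatorname{osc}f+C\lambda n^{-1/4}$ on each interval. Hence, over all indices and over each subsample,
$$\operatorname{av}(f_j-f_j^0)^2\le C\lambda^2n^{-1/2}. \tag{24}$$

## 5 The minimax rates

### 5.1 The nonparametric regression model

**Theorem 1** *Consider model (3) with $f\in\mathcal F$ and* **E**. *Then* **(U)** *holds for $F$ in the supremum norm, and for $n^{-1}\sum w_if_i$ with any given weights $w_i\in[-1,1]$. Statement* **(L)** *holds for $F$ and for $n^{-1}\sum f_i$, even if $f\in\mathcal X$.*

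**Proof:** Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let the kernels $k_0$ and $k_r$ have Fourier transforms $\chi(\omega)$ and $\chi(r\omega/2)-\chi(r\omega)$, where $r$ runs over the powers of two in $[\eta,1]$. Put $F_r=k_r*F$. Since $F$ is Lipschitz,
$$\Big\|F-k_0*F-\sum_rF_r\Big\|_\infty\le C\eta,\qquad\|F_r^{(l)}\|_\infty\le Ca_rr^{1-l}\quad(l=0,1,2). \tag{25}$$
In the second bound, the factor $\int_{\Lambda_r}|\psi|$ comes from Fourier inversion, and the alternative factor $1$ from the Lipschitz property.

Let $G_r$ be the empirical distribution function of $y_j-\tilde f_j$, $j\in I_r$, with the fit $\tilde f$ of scale $r$. Let $G_0$ be that of $y_j-f^0_j$ on the reserved subsample, and let $\mu_0$ be the mean of $f_j-f_j^0$ there. By Hoeffding's inequality and monotonicity, all these functions are w.h.p. uniformly within $C\lambda n^{-1/2}$ of their conditional expectations. These expectations are mixtures of translates of $F$.

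Let $\hat t_r$ be the estimator of Lemma 9 for $G_r$ and $G_0$. We claim that, uniformly in $t$,
$$(k_r*G_r)(t+\hat t_r)=F_r(t-\mu_0)+O(\eta). \tag{26}$$
If $ra_r\le C_1\eta$, both functions are $O(\eta)$ by (25), whatever the procedure returned. Let $ra_r>C_1\eta$, with $C_1$ large. By (25),
$$|F_r(t-x)-F_r(t)+xF_r'(t)|\le Cra_rH(x/r).$$
So Lemma 8 gives $(k_r*G_r)(t)=F_r(t-\mu_r)+O(\eta)$. As $H(x)\le rH(x/r)$, (23) and (24) allow us to apply Lemma 9 with $v=C\eta/a_r$. Thus $|\hat t_r-(\mu_r-\mu_0)|\le C\eta/a_r$. Since $|F_r'|\le Ca_r$, (26) follows.

By (24) and Taylor's formula, also $(k_0*G_0)(t)=(k_0*F)(t-\mu_0)+O(\eta)$. Summing over the $O(\lambda)$ scales,
$$\hat G(t):=(k_0*G_0)(t)+\sum_r(k_r*G_r)(t+\hat t_r)=F(t-\mu_0)+O(\lambda\eta).$$
The function $\hat G$ is continuous with limits $0$ and $1$. Choose $\hat\mu_0$ with $\hat G(\hat\mu_0)=\frac12$. By **E**, $|\hat\mu_0-\mu_0|\le C\lambda\eta$. Hence $\hat G(\cdot+\hat\mu_0)$ estimates $F$ within $C\lambda\eta=C\lambda^{21}n^{-\gamma}$.

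For a weighted mean, average the weights over groups of $Q$ consecutive indices. Up to an error $O(Q/n)$, this reduces the problem to $\operatorname{av}w_jf_j$ on the reserved subsample. Let $\mu_w$ be the mean of $f_j-f_j^0$ with weights $2+w_j$. Lemma 9, for the corresponding weighted empirical distribution function and $G_0$, estimates $\mu_w-\mu_0$ within $C\eta$. Now **(U)** follows from
$$\operatorname{av}w_jf_j=\operatorname{av}w_jf_j^0+\mu_w\operatorname{av}(2+w_j)-2\mu_0.$$

For **(L)** with $\gamma<\frac12$, take $f_i=\frac12+t_i\pm\mu$ and the error laws $F_\pm$ of Section 3. These sequences belong to $\mathcal X$. By Lemma 2 the two error probabilities of any test between the signs have sum $1-o(1)$. The laws $F_\pm$ are at distance at least $ch$. The means of $f$ equal a common constant $\pm\mu+O_P(n^{-1/2})$, and $n^{-1/2}=o(h)$. An estimator violating **(L)** would therefore give a better test.

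For $\gamma=\frac12$, take normal errors and change the level of $f$, or the scale of the errors, by $n^{-1/2}\lambda^{-1}$. □

### 5.2 The nonlinear error-in-variables model

**Theorem 2** *Consider model (4) with $\xi\in\mathcal X$,* **Con**, *and* **E** *for both error laws. Then* **(U)** *holds for $\beta$. Under* **T**, *statement* **(L)** *holds as well.*

**Proof:** Both $\xi$ and $f_i=g(\xi_i,\beta)$ belong to $\mathcal F(p,s,CL)$. From the odd observations compute pilots $\hat\xi$ and $f^0$ as in (24). Put $\delta_n^2=\lambda^2n^{-1/2}$. Let $\tilde\beta$ minimize $\sum(f_i^0-g(\hat\xi_i,\beta'))^2$ over $\beta'\in\mathcal B$. By **Con**, $\|\tilde\beta-\beta\|\le C\delta_n$ w.h.p.

Let $v_i$ and $u_i$ be the derivatives of $g$ in $\beta$ and in $\xi$ at $(\hat\xi_i,\tilde\beta)$. By **Con** and continuity, $V=n^{-1}\sum v_iv_i^T$ has smallest eigenvalue at least $\alpha^2/2$. Taylor's formula gives
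$$\beta=\tilde\beta+V^{-1}\frac1n\sum_iv_i\big\{f_i-g(\hat\xi_i,\tilde\beta)-u_i(\xi_i-\hat\xi_i)\big\}+O(\delta_n^2). \tag{27}$$
The only unknown terms in the sum are finitely many weighted means of $f$ and $\xi$. Their weights are bounded and depend on the odd observations only. Up to $O(1/n)$ they are weighted means over the even indices. Estimating them by Theorem 1 proves **(U)**.

For **(L)** let $\gamma<\frac12$ and take $\beta=\beta(\pm\mu)$.

Under the second identity in **T**, put $\xi_i=\xi_i^0+t_i\pm\mu$. Let $\varepsilon_2$ have law $F_\pm$ and let $\varepsilon_1$ be standard normal. Then $(x_i-\xi_i^0,y_i)$ has the form of Lemma 2, with $b_i(t)=g_0(\xi_i^0+t)$.

Under the first identity we may assume $g_0'>0$, changing the sign of $y$ if necessary. Put $\xi_i=b_i(t_i)$ with $b_i(t)=g_0^{-1}(g_0(\xi_i^0)+t)$. Let $\varepsilon_1$ have law $F_\pm$ and let $\varepsilon_2$ be standard normal. Now $(y_i-g_0(\xi_i^0),x_i)$ has the form of Lemma 2.

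In both cases $|\xi_i-\xi_i^0|\le CL_0$, and
$$0\le\xi_{i+1}-\xi_i\le(1+CL_0)(\xi^0_{i+1}-\xi^0_i)+C(t_{i+1}-t_i).$$
Since $a_1-a_0<1\le L$, we have $\xi\in\mathcal X$ for small $L_0$. The mixed derivatives of $g$ are bounded, so **Con** holds with $\alpha$. As $g$ is Lipschitz in $\beta$, **T** gives $\|\beta(\mu)-\beta(-\mu)\|\ge c\mu$. Lemmas 1 and 2 now yield **(L)**.

For $\gamma=\frac12$ compare $\beta(\pm n^{-1/2}\lambda^{-1})$ under the design $\xi^0$ and normal errors. □

**Corollary 1** *Under the assumptions of Theorem 2, including* **T**, *the minimax rates for $\beta$ are, up to logarithmic factors, those in the table of Section 1. The exponent $\frac12$ is attained exactly when $p=2$ or $s=1$. In particular the order of the entropy of the nuisance set does not determine the rate.*

**Proof:** Insert $s=0$ or $p=1$ in (2) to obtain the table. The second assertion follows from (2), and the third from the entropy bounds in Section 2. □

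Zwanzig (1997) also lists a zero mean, a finite variance and a common law for the two errors. The first two do not affect **(L)** unless the variance is bounded uniformly. Indeed, the mean of $F_\pm$ can be corrected by mixing in, with weight $n^{-2}$, a compactly supported law with median zero and bounded density.

A common law does not help in general either. For the lines $g(\xi,\beta)=\beta-\xi$, take $\xi_i=\frac12+t_i\pm\mu$, $\beta=\pm2\mu$ and $F_\pm$ in both coordinates. The proof of Lemma 2 then applies with marks in both coordinates.

### 5.3 The nonlinear semiparametric model

**Theorem 3** *Consider model (5) with $f\in\mathcal F$,* **E**, **Con** *and* **ID**. *Then* **(U)** *holds for $\beta$. Statement* **(L)** *holds already for $g(z,\beta)=\beta$ and $\mathcal B=[-1,1]$.*

**Proof:** The sequence $m_i=g(i/n,\beta)+f_i$ belongs to $\mathcal F(p,s,CL)$. Let $m^0$ be its pilot from the odd observations, and let $\tilde\beta$ minimize $\sum(m_i^0-g(i/n,\beta'))^2$. By **ID**, subtracting $f_i$ from $m_i^0$ does not change the minimizer. So **Con** gives $\|\tilde\beta-\beta\|\le C\delta_n$ w.h.p.

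Put $v_i=\nabla_\beta g(i/n,\tilde\beta)$. Differentiating **ID** gives $\sum v_if_i=0$. With $V$ as before,
$$\beta=\tilde\beta+V^{-1}\frac1n\sum_iv_i\{m_i-g(i/n,\tilde\beta)\}+O(\delta_n^2).$$
Theorem 1 for the even observations proves **(U)**.

For **(L)** with $\gamma<\frac12$, let $\bar t$ be the mean of $t$. Take $f=t-\bar t$, $\beta=\bar t\pm\mu$ and the error laws $F_\pm$, and argue as in Theorem 1. For $\gamma=\frac12$ use the normal location model. □

The exact powers of the logarithm remain open. The estimator involves exhaustive searches, and no claim is made about its computational cost.
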